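\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Pl}{\mathbb{P}l}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sX}{\mathsf{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem*{deplemma}{Depoissonization Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\title{Constant Term of the Variance and Higher Cumulants of the Linear Statistic for Plancherel Young Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the constant term in the asymptotics of the variance of the number of descents on an interval for Plancherel Young diagrams with exactly $n$ cells. The remainder is estimated uniformly over all intervals that lie inside the spectrum at distance at least $2n^{1/6}$ from its edges. For macroscopic intervals in the bulk it is $O(n^{-1/2}\log n)$. For growing intervals in the bulk we also compute the limits of all higher cumulants and the asymptotics of the centered real exponential moments, including the Barnes $G$-function factor.
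\end{abstract}

\section{Introduction}

Let $\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ be a Young diagram with $|\lambda|$ cells. Put $c_i(\lambda)=1$ if $i=\lambda_j-j$ for some $j\geq 1$, and $c_i(\lambda)=0$ otherwise. When the diagram is rotated by $\pi/4$, the equality $c_i=1$ says that its boundary has a \emph{descent} over $[i,i+1]$. For integers $x<y$ set
$$
H_x=\sum_{i\ge x}c_i,\qquad\text{so that}\qquad \sum_{i=x}^{y-1}c_i=H_x-H_y .
$$
For instance, $H_0$ is the side of the Durfee square. The \emph{Plancherel measure} on diagrams with $n$ cells is $\Pl^{(n)}(\lambda)=(\dim\lambda)^2/n!$, where $\dim\lambda$ counts standard tableaux of shape $\lambda$. The symbols $\E^{(n)}$, $\Var^{(n)}$, $\Cov^{(n)}$ refer to this measure.

Near a point $2\sqrt n\cos\phi$, $0<\phi<\pi$, the descents converge to the determinantal process with the sine kernel $\sin(\phi(i-j))/\pi(i-j)$, see \cite{BOO}. Tolmachov \cite{T} proved that
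\begin{equation}\label{old}
\Var^{(n)}\Big(\sum_{i=x}^{y-1}c_i\Big)=\frac{1+o(1)}{\pi^2}\log(y-x)
\end{equation}
if $y-x\to\infty$ and both $x/\sqrt n$ and $y/\sqrt n$ have limits in $(-2,2)$.

Our main result gives the next term in \eqref{old}, with an explicit remainder, and allows the endpoints to approach the edges $\pm2\sqrt n$. Let $I_n$ be the set of integers with $|x|\le2\sqrt n-2n^{1/6}$. For $x<y$ in $I_n$ put
$$
\phi_x=\arccos\frac{x}{2\sqrt n},\quad N_x=\sqrt n\,\sin^3\phi_x,\quad
L_{x,y}=2(y-x)\frac{(\sin\phi_x\sin\phi_y)^{3/2}}{\sin^2\frac{\phi_x+\phi_y}2}.
$$
The number $N_x$ is of order $(n^{-1/6}(2\sqrt n-|x|))^{3/2}$. We denote Euler's constant by $\gamma$.

\begin{theorem}\label{main}
The following holds for all $n\ge2$, with absolute implied constants.

\textup{(a)} Let $x<y$ belong to $I_n$, $N=\min(N_x,N_y)$, $\sigma=\min(\sin\phi_x,\sin\phi_y)$. Then
\begin{multline*}
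\Var^{(n)}\Big(\sum_{i=x}^{y-1}c_i\Big)=\frac{\log L_{x,y}+1+\gamma-(\sin\phi_x-\sin\phi_y)^2}{\pi^2}\\
+O\Big(\frac{\log 2N}{N}+\frac1{\sigma^2(y-x)^2}\Big).
\end{multline*}

\textup{(b)} For $x\in I_n$,
$$
\Var^{(n)}H_x=\frac{\log(8N_x)+1+\gamma-2\sin^2\phi_x}{2\pi^2}+O\Big(\frac{\log 2N_x}{N_x}\Big).
$$
For $x=0$ the order of the remainder is exact: it is not $o(n^{-1/2}\log n)$.

\textup{(c)} For $x\in\Z\setminus I_n$ and every $y\in\Z$ we have $\Cov^{(n)}(H_x,H_y)=O(1)$.
\end{theorem}

Under the assumptions of \eqref{old} the remainder in (a) tends to zero, however slowly $y-x$ grows. Near the edge even the leading term changes. If $x=\lfloor2\sqrt n-2n^\alpha\rfloor$ and $y=\lfloor2\sqrt n-n^\alpha\rfloor$ with $1/6<\alpha<1/2$, the right side of \eqref{old} has to be multiplied by $\frac32-\frac1{4\alpha}$. Parts (b) and (c) give the variance up to $O(1)$ when an endpoint is outside $I_n$.

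In the regime of \eqref{old} we also determine all higher cumulants. Let $G$ be the Barnes function and
$$
\cG(\xi)=\log\Big[G\Big(1+\frac{\ii\xi}{2\pi}\Big)G\Big(1-\frac{\ii\xi}{2\pi}\Big)\Big]-\frac{(1+\gamma)\xi^2}{4\pi^2}.
$$
Its Taylor series at zero is $\sum_{k\ge2}(-1)^{k+1}k^{-1}\zeta(2k-1)(\xi/2\pi)^{2k}$.

\begin{theorem}\label{fh}
Fix $m\geq1$ and real $\xi_1,\dots,\xi_m$. Let $x_1<\dots<x_m$ be integers depending on $n$ such that $x_k/\sqrt n\to a_k\in(-2,2)$ and $x_{k+1}-x_k\to\infty$. Put $X=\sum_k\xi_kH_{x_k}$. Then, as $n\to\infty$:

\textup{(a)} for every $j\ge3$ the $j$-th cumulant of $X$ with respect to $\Pl^{(n)}$ tends to $\cG^{(j)}(0)\sum_k\xi_k^j$;

\textup{(b)} $\log\E^{(n)}\exp(X-\E^{(n)}X)=\frac12\Var^{(n)}X+\sum_k\cG(\xi_k)+o(1)$.
\end{theorem}

For example, let $Y$ be the centered sum $\sum_{i=x}^{y-1}c_i$ in the regime of \eqref{old}. Its odd cumulants tend to $0$, its fourth cumulant tends to $-3\zeta(3)/2\pi^4$, and for real $\xi$
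$$
\E^{(n)}e^{\xi Y}\sim\Big(L_{x,y}\,e^{-(\sin\phi_x-\sin\phi_y)^2}\Big)^{\xi^2/2\pi^2}\Big|G\Big(1+\frac{\ii\xi}{2\pi}\Big)\Big|^4 .
$$

\paragraph{Plan of the proof and organization of the paper}
As in \cite{T}, we start from the poissonized measure. Section \ref{sec_p} introduces it, compares our statements with earlier work, and proves a depoissonization lemma that needs estimates only for real values of the parameter. The poissonized covariance of $H_x$ and $H_y$ is computed in Section \ref{sec_var}. At our precision it differs from the covariance for fixed $n$; Section \ref{sec_dep} finds the difference and completes the proof of Theorem \ref{main}. The required estimates of Bessel functions are proved in Section \ref{sec_est}. Theorem \ref{fh} is proved in Section \ref{sec_cum}, by showing that the cumulants of order at least three come from bounded neighborhoods of the endpoints.

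\section{Poissonization}\label{sec_p}

For $\theta\ge0$ let $\Pl_\theta=e^{-\theta^2}\sum_{k\ge0}\frac{\theta^{2k}}{k!}\Pl^{(k)}$, with expectation $\E_\theta$. Write $J_k=J_k(2\theta)$ for the Bessel functions. By the theorem of Borodin, Okounkov, Olshanski \cite{BOO} and Johansson \cite{J}, for distinct $i_1,\dots,i_l$ one has $\E_\theta(c_{i_1}\cdots c_{i_l})=\det[K(i_a,i_b)]$, where
\begin{equation}\label{kernel}
K(i,j)=\sum_{a\ge1}J_{i+a}J_{j+a}=\theta\,\frac{J_iJ_{j+1}-J_{i+1}J_j}{i-j}.
\end{equation}
The vectors $\psi_a(i)=J_{i+a}$, $a\in\Z$, form an orthonormal basis of $\ell^2(\Z)$. Thus $K$ is the orthogonal projection onto the span of $\psi_a$, $a\geq1$. Put $Q=1-K$. At $\theta=0$ the operator $K$ is multiplication by $1_{i<0}$, and $\partial_\theta J_k=J_{k-1}-J_{k+1}$ gives
\begin{equation}\label{dK}
\partial_\theta K(i,j)=J_iJ_{j+1}+J_{i+1}J_j .
\end{equation}
Since $K^2=K$, for $x\le y$ the poissonized covariance of $H_x$ and $H_y$ equals
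\begin{equation}\label{V}
V_\theta(x,y)=\sum_{i<x}\sum_{j\ge y}K(i,j)^2 .
\end{equation}

For $\theta\ge1$ and $|t|\le2\theta$ put $\phi_t=\arccos(t/2\theta)$. Extend this by $0$ for $t>2\theta$ and by $\pi$ for $t<-2\theta$, and set
$$
\sigma_t=\max(\sin\phi_t,\theta^{-1/3}),\qquad D_t=\theta\sigma_t^2,\qquad N_t=\theta\sigma_t^3 .
$$
The function $D_t=\max(\theta-t^2/4\theta,\theta^{1/3})$ is $1$-Lipschitz in $t$ and $2$-Lipschitz in $\theta$, and $2\theta-|t|\le2D_t$. For $\theta=\sqrt n$ and $t\in I_n$ the notation agrees with the Introduction.

\begin{proposition}\label{poissmain}
Let $\theta\ge1$. For integers with $|x|,|y|\le2\theta-2\theta^{1/3}$,
\begin{align}
2\pi^2V_\theta(x,x)&=\log(8N_x)+1+\gamma+O\Big(\frac{\log2N_x}{N_x}\Big),\label{Vxx}\\
2\pi^2V_\theta(x,y)&=\log\frac{\sin\frac{\phi_x+\phi_y}2}{\sin\frac{\phi_x-\phi_y}2}+O\Big(\frac{\log2N}N+\frac1{\sigma^2(y-x)^2}\Big),\quad x<y,\label{Vxy}
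\end{align}
where $N=\min(N_x,N_y)$ and $\sigma=\min(\sigma_x,\sigma_y)$. For all other integers $x\le y$ we have $V_\theta(x,y)=O(1)$.
\end{proposition}

The leading term of \eqref{Vxx} in the bulk and the pointwise central limit theorem are due to Bogachev and Su \cite{BS}. More is known in the poissonized model with \emph{one} endpoint. For $x=0$ the constant in \eqref{Vxx} was found in the study of the XX spin chain \cite{AKR,MNS}. For $x\geq0$ the variable $H_x$ under $\Pl_\theta$ is distributed as the number of points in $[0,4\theta^2]$ of the continuous Bessel process of index $x$ (see \cite{MNS} for $x=0$; we do not use this fact). The variance and exponential moments of that number were computed, including constants, by Charlier and Lenells \cite{CL}. So in the bulk we claim no novelty for the constant in \eqref{Vxx}, nor for the case $m=1$ of Proposition \ref{poissfh} below. These works do not treat several endpoints $x_k$ or diagrams of fixed size.

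Variance formulas of the same shape were derived semiclassically for trapped fermions in \cite{SLMS}, and the analogue of Theorem \ref{fh} for a fixed arc in the circular $\beta$-ensemble is proved in \cite{CMNN}. For fixed $n$, fine asymptotics of $\E^{(n)}H_0$ are given in \cite{Sch}. The covariance that we obtain for macroscopically separated $x,y$ is $\pi^{-2}\sum_{k\ge2}k^{-1}\sin k\phi_x\sin k\phi_y$. This is the value suggested by Kerov's central limit theorem \cite{IO}, which concerns polynomial test functions.

For an even entire function $F$ define the numbers $\cD_nF$ by
$$
F(\theta)=e^{-\theta^2}\sum_{n\ge0}\frac{\theta^{2n}}{n!}\cD_nF .
$$
Thus $\cD_n(\E_\theta Y)=\E^{(n)}Y$. The depoissonization lemmas of \cite{BOO,Buf} require estimates for complex $\theta$. For functions of exponential type these follow from the real ones.

\begin{deplemma}
Let $F$ be an even entire function of exponential type at most $B$, and let $n,A\ge1$ be integers. If $|F(\theta)|\le\varepsilon(1+|\theta-\sqrt n|)^A$ for all $\theta\ge0$, then $|\cD_nF|\le C(A,B)\,\varepsilon$.
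\end{deplemma}

\begin{proof}
By evenness the bound holds on $\mathbb R$. A function of exponential type at most $B$ in a half-plane $\pm\Im\theta\geq0$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{B|\Im\theta|}$ (Phragm\'en--Lindel\"of). Applying this to $F(\theta)(\theta-\sqrt n\pm\ii)^{-A}$ we get $|F(\theta)|\le2^A\varepsilon(1+|\theta-\sqrt n|)^Ae^{B|\Im\theta|}$ on $\mathbb C$. By Cauchy's formula,
\begin{equation}\label{cauchy}
\cD_nF=\frac{n!}{2\pi n^n}\int_{-\pi}^{\pi}F(\sqrt ne^{\ii u/2})\exp(ne^{\ii u}-\ii nu)\,du .
\end{equation}
Put $u=v/\sqrt n$. Stirling's formula and $\cos u\le1-2u^2/\pi^2$ bound the right side by $C2^A\varepsilon\int_{\mathbb R}(1+|v|)^Ae^{B|v|-2v^2/\pi^2}dv$.
\end{proof}

\section{Asymptotics of the poissonized variance}\label{sec_var}

\subsection{Estimates of the Bessel kernel}

In this section $\theta\ge1$ and all constants are absolute. For $t\in\Z'=\Z+\frac12$ put
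$$
\alpha_t=\sqrt{\pi\theta/2}\,(J_{t+1/2}+J_{t-1/2}),\qquad\beta_t=\sqrt{\pi\theta/2}\,(J_{t+1/2}-J_{t-1/2}).
$$
Then \eqref{kernel} takes the form
\begin{equation}\label{W}
K(s-\tfrac12,t-\tfrac12)=\frac{W(s,t)}{\pi(t-s)},\qquad W(s,t)=\beta_s\alpha_t-\alpha_s\beta_t .
\end{equation}
Call the interval $\{t:\sin\phi_t\ge\theta^{-1/3}\}$ the \emph{core}. Put $\tau_t=\tan(\phi_t/2)$ on the core, and extend $\tau$ continuously by a constant on either side. Then $\tau_{-t}=1/\tau_t$, $\tau_t\asymp\sigma_t$ for $t\ge0$, and $(\log\tau_t)'=-1/(2D_t)$ on the core. Finally, let
$$
\Psi_t=\int_t^{2\theta}\phi_v\,dv-\frac\pi4,\qquad\omega_t=\exp\big(-\theta^{-1/3}(|t|-2\theta)_+\big).
$$
The next two propositions are proved in Section \ref{sec_est}.

\begin{proposition}[pointwise estimates]\label{point}
For $t\in\Z'$ we have $|\alpha_t|\le C\tau_t^{-1/2}\omega_t$, $|\beta_t|\le C\tau_t^{1/2}\omega_t$ and
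$$
\alpha_t=\tau_t^{-1/2}\big(\cos\Psi_t+O(1/N_t)\big),\qquad\beta_t=\tau_t^{1/2}\big(\sin\Psi_t+O(1/N_t)\big).
$$
In particular, $J_k^2\le C\omega_k/(\theta\sigma_k)$ for $k\in\Z$.
\end{proposition}

Let $\mu_{-1},\mu_0,\mu_1$ be the signed measures on $\Z'$ with weights $\alpha_t^2$, $\alpha_t\beta_t$, $\beta_t^2$. Their averaged versions are $\bar\mu_0=0$ and $\bar\mu_{\pm1}=\frac12(\tan\frac{\phi_t}2)^{\pm1}dt$ on $(-2\theta,2\theta)$. Put $\mu_p^*=|\mu_p|+\bar\mu_p$ and $E_p(t)=(\mu_p-\bar\mu_p)((t,\infty))$.

\begin{proposition}[integrated estimates]\label{integ}
For $p\in\{-1,0,1\}$ the measures $\mu_p$ and $\bar\mu_p$ have equal total mass. For all real $t$,
\begin{gather}
|E_p(t)|\le C\big(\tau_t^p/\sigma_t+\log N_t\big)\omega_t,\label{E}\\
\int\frac{\mu_p^*(ds)}{(|t-s|+D_t)^j}\le C\tau_t^pD_t^{1-j},\qquad j=2,3,\label{mass}\\
\sum_{|k-t|\le u}J_k^2\le\frac{Cu}{\theta\sigma_t},\qquad u\ge1.\label{max}
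\end{gather}
\end{proposition}

We also need the Kusmin--Landau inequality \cite[Theorem 2.1]{GK}: if $g'$ is monotone on an interval and stays at distance at least $\sigma$ from $2\pi\Z$, then the sum of $e^{\ii g}$ over the integers of this interval is $O(1/\sigma)$. Since $\Psi'=-\phi$, it gives
\begin{equation}\label{KL}
\Big|\sum_{t\in I\cap\Z'}e^{2\ii\Psi_t}\Big|\le C/\sigma\quad\text{for every interval $I$ on which }\sin\phi_t\ge\sigma,
\end{equation}
and the same for $\Z$ in place of $\Z'$.

\subsection{Proof of Proposition \ref{poissmain}}

Let $x\le y$, $L=y-x$, and let $N_0$ be a large absolute constant. For $s,t\in(-2\theta,2\theta)$ put
$$
\chi=\chi(s,t)=\log\frac{\tan(\phi_s/2)}{\tan(\phi_t/2)};\qquad\text{on the core, }\chi=\int_s^t\frac{dv}{2D_v}.
$$

\paragraph{The case $N\le N_0$.}
By \eqref{V}, $V_\theta(x,y)\le\min(V_\theta(x,x),V_\theta(y,y))$. Moreover, $V_\theta(x,x)$ is at most both $\sum_{j\ge x}K(j,j)=\sum_{k>x}(k-x)J_k^2$ and $\sum_{j<x}Q(j,j)=\sum_{k<x}(x-k)J_k^2$. If $N_x\le N_0$, one of these sums is $O(1)$ by Proposition \ref{point}. The same holds for $y$, so $V_\theta(x,y)=O(1)$. This gives the last assertion of Proposition \ref{poissmain}, and also \eqref{Vxx} in the present case. The main term of \eqref{Vxy} is $\log\coth(\chi(x,y)/2)$, and $\chi(x,y)\ge c\min(1,\sigma L/N)$ because $D_v$ is $1$-Lipschitz. So this term is $O(1+(\sigma L)^{-2})$, and \eqref{Vxy} holds too.

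From now on $N>N_0$. Put $D=\frac14\min(D_x,D_y)$, so that $\sigma D=N/4$, and split
$$
u^{-2}=k_0(u)+k_1(u),\qquad k_0(u)=\min(u^{-2},D^{-2}),\quad k_1(u)=(u^{-2}-D^{-2})_+ .
$$
For two triples of measures write $B(\mu,\mu')=\mu_1\otimes\mu'_{-1}-2\mu_0\otimes\mu_0'+\mu_{-1}\otimes\mu_1'$. By \eqref{V} and \eqref{W},
$$
\pi^2V_\theta(x,y)=\iint_{s<x,\,t>y}(k_0+k_1)(t-s)\,dB(\mu,\mu).
$$
Note that $dB(\bar\mu,\bar\mu)=\frac12\cosh\chi\,ds\,dt$ on $(-2\theta,2\theta)^2$. All double sums and integrals below are over $s<x$, $t>y$.

\paragraph{Estimate far from the diagonal.}
We claim that
\begin{equation}\label{far}
\iint k_0(t-s)\,d\big(B(\mu,\mu)-B(\bar\mu,\bar\mu)\big)=O(N^{-1}\log N).
\end{equation}
The measure here is $B(\mu,\mu-\bar\mu)+B(\mu-\bar\mu,\bar\mu)$. We treat the first summand. The second is its mirror image, since $(\mu_p-\bar\mu_p)((-\infty,s])=-E_p(s)$.

For $s<x$ and $t\ge y$ we have $D_t\le4D+t-s$. Hence $k_0(t-s)\le C(t-s+D_t)^{-2}$. Also $|k_0'(u)|\le C(u+D)^{-3}$, and by \eqref{mass} the decreasing function
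$$
g(t)=\int_{s<x}(t-s+D)^{-3}\mu^*_{-p}(ds),\qquad t\ge y,
$$
satisfies $g(t)\le C\tau_t^{-p}D_t^{-2}$. Integrating by parts in $t$, we bound the term containing $\mu_p-\bar\mu_p$ by
$$
C|E_p(y)|\,\tau_y^{-p}D_y^{-1}+C\int_y^\infty|E_p(t)|\,g(t)\,dt .
$$
Since $\tau_t^p/\sigma_t\ge c$, \eqref{E} gives $|E_p(t)|\le C\tau_t^p\sigma_t^{-1}\log2N_t$. So the first term is $O(N^{-1}\log N)$. If $y<0$, the integral over $[y,0]$ is at most $C\int_y^0(N_tD_t)^{-1}\log(2N_t)\,dt$. This is $O(N^{-1}\log N)$, because there $D_t\asymp2\theta+t$ and $N_t=\theta^{-1/2}D_t^{3/2}$. Finally, let $v=\max(y,0)$. By \eqref{E},
$$
\int_v^\infty|E_p(t)|\,dt\le C\int_v^\infty(\sigma_t^{p-1}+\log N_t)\,\omega_t\,dt\le C\sigma_v^{p-1}D_v\log N_v .
$$
Multiplying by $g(v)\le C\sigma_v^{-p}D_v^{-2}$ gives $O(N_v^{-1}\log N_v)$, and $N_v\ge N$. This proves \eqref{far}.

\paragraph{Estimate near the diagonal.}
The part with $k_1$ involves only pairs with $u=t-s<D$, and each $u$ corresponds to $(u-L)_+$ pairs. Both points of such a pair are within distance $D$ of $x$ and of $y$. In this window $3D\le D_t\le5D$, so it lies in the core, $\sigma_t\asymp\sigma$, $N_t\asymp N$ and $\chi=O(u/D)$. By Proposition \ref{point}, $W=W_0+O(1/N)$, where
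$$
W_0=e^{\chi/2}\sin\Psi_s\cos\Psi_t-e^{-\chi/2}\cos\Psi_s\sin\Psi_t .
$$
Both $W$ and $W_0$ are $O(\min(1,\sigma u))$. For $W_0$ this holds because $\Psi_s-\Psi_t=\int_s^t\phi$ is within $O(\sigma u)$ of $\pi\Z$. For $W$, note that by Proposition \ref{point} the diagonal entries of one of the projections $K$, $Q$ are $O(\sigma)$ in the window. Hence so are the off-diagonal entries, and \eqref{W} applies. Replacing $W^2$ by $W_0^2$ therefore costs
$$
\frac CN\sum_{u<D}\frac{\min(1,\sigma u)}u=O(N^{-1}\log N).
$$
Next,
\begin{multline}\label{W0}
2W_0^2=1-\cos2(\Psi_s-\Psi_t)+(\cosh\chi-1)\\
-(\cosh\chi-1)\cos2\Psi_s\cos2\Psi_t+\sinh\chi\,(\cos2\Psi_t-\cos2\Psi_s).
\end{multline}
After multiplication by $k_1(u)$, the terms in the second line have amplitudes $O(1/(Du))$ with derivatives $O(1/(Du^2))$. The pairs with $u\le1/\sigma$ contribute $O(1/(\sigma D))$. For the other pairs we fix $s$ and sum by parts in $t$ using \eqref{KL}; for the term containing only $\cos2\Psi_s$ we exchange the roles of $s$ and $t$. The result is at most
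$$
\frac C{\sigma D}\sum_{1\le a\le D}\frac1{\max(a,1/\sigma)}=O(N^{-1}\log N).
$$
The function $k_1(u)(\cosh\chi-1)$ is $O(D^{-2})$ and has gradient $O(1/(uD^2))$, so its sum differs from its integral by $O(1/D)$. Together with \eqref{far} this yields
\begin{equation}\label{collect}
2\pi^2V_\theta(x,y)=I(x,y)+\sum_{u\ge1}(u-L)_+k_1(u)-\Re Z+O(N^{-1}\log N),
\end{equation}
where
$$
I(x,y)=\int_{-2\theta}^x\int_y^{2\theta}\Big(\frac{\cosh\chi}{(t-s)^2}-k_1(t-s)\Big)dt\,ds,\qquad Z=\sum_{s,t}k_1(t-s)e^{2\ii(\Psi_s-\Psi_t)} .
$$

\paragraph{The oscillating sum.}
The function $k_1$ is convex, so $d(u)=k_1(u)-2k_1(u+1)+k_1(u+2)\ge0$. Since $k_1(u)=\sum_{a,b\ge0}d(u+a+b)$, we have $Z=\sum_{s,t}d(t-s)P_-(s)P_+(t)$ with
$$
P_-(s)=\sum_{s\le s'<x}e^{2\ii(\Psi_{s'}-\Psi_x)},\qquad P_+(t)=\sum_{y<t'\le t}e^{2\ii(\Psi_x-\Psi_{t'})} .
$$
By \eqref{KL}, $|P_\pm|\le C\min(u,1/\sigma)$. For $x<y$ we get $|Z|\le C\sigma^{-2}k_1(L+1)\le C(\sigma L)^{-2}$.

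Let $x=y$. The function $\Psi_x-\Psi_t-\phi_x(t-x)$ is monotone on each side of $x$ and is $O((t-x)^2/(\theta\sigma))$. Summation by parts against the geometric progression shows that replacing the phases by linear ones changes $P_\pm$ by $O(\min(u,1/\sigma)u^2/(\theta\sigma))$. We have $d(u)=O(u^{-4})$, except for at most two values of $u$ next to $D$, where $d(u)=O(D^{-3})$. So $Z$ changes by at most
$$
\frac C{\theta\sigma}\Big(\sum_{u<D}\frac{\min(u,1/\sigma)^2}u+\sigma^{-2}\Big)=O(N^{-1}\log N).
$$
With linear phases the real part of the sum is
$$
\sum_{1\le u<D}\Big(\frac1u-\frac u{D^2}\Big)\cos2u\phi_x=-\log(2\sin\phi_x)+O\Big(\frac1{\sigma D}\Big).
$$

\paragraph{Main contribution.}
In the variables $\phi=\phi_s$, $\phi'=\phi_t$,
$$
\frac{\cosh\chi}{(t-s)^2}\,ds\,dt=\frac14\Big(\frac1{\sin^2\frac{\phi-\phi'}2}+\frac1{\sin^2\frac{\phi+\phi'}2}\Big)d\phi\,d\phi' .
$$
Integrating over $\phi>\phi_x$, $\phi'<\phi_y$, we obtain for real $y>x$
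\begin{equation}\label{I}
I(x,y)=\log\frac{\sin\frac{\phi_x+\phi_y}2}{\sin\frac{\phi_x-\phi_y}2}-\int_0^\infty(u-L)_+k_1(u)\,du .
\end{equation}
The derivative of $(u-L)_+k_1(u)$ has total variation $O(L^{-2})$. By the trapezoid rule, for $L\geq1$ the sum in \eqref{collect} and the integral in \eqref{I} differ by $O(L^{-2})$. This proves \eqref{Vxy}.

Letting $y\downarrow x$ in \eqref{I} with $D$ fixed gives $I(x,x)=\log(4\theta\sin^2\phi_x/D)+\frac32$. Also $\sum uk_1(u)=\log D+\gamma-\frac12+O(1/D)$. Substituting these values and that of $\Re Z$ in \eqref{collect} proves \eqref{Vxx}.\qed

\section{Depoissonization}\label{sec_dep}

\begin{lemma}\label{type}
Let $f:\Z\to\mathbb R$ be bounded and vanish near $-\infty$, and let $X_f=\sum f(i)c_i$. Then $\E_\theta X_f^j$ is an even entire function of exponential type at most $4j$. The $j$-th cumulant $\kappa_j(\theta)$ of $X_f$ under $\Pl_\theta$ satisfies $|\kappa_j'(\theta)|\le j!\,(4\|f\|_\infty)^j$ for $\theta\ge0$.
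\end{lemma}

\begin{proof}
Suppose that $f$ vanishes to the left of $x$. For complex $\theta$ the power series of the Bessel functions give $\sum_k|J_k|\le e^{2|\theta|}$. By \eqref{dK}, $\sum_{i,i'\ge x}|K(i,i')|\le|x|+2|\theta|e^{4|\theta|}$. The $j$-th moment is an entire function of $\theta^2$. It is a sum, with bounded coefficients, of principal minors of this matrix of size at most $j$, which proves the first claim. Next, $\E_\theta e^{zX_f}=\det(1+gK)$ with $g=e^{zf}-1$. By \eqref{dK}, $\partial_\theta K$ has trace norm $2$ for real $\theta$. So for $|z|\,\|f\|_\infty\le1/4$,
$$
|\partial_\theta\log\det(1+gK)|=\big|\tr\big((1+gK)^{-1}g\,\partial_\theta K\big)\big|\le\frac{2\|g\|_\infty}{1-\|g\|_\infty}\le1 .
$$
Cauchy's inequalities in $z$ give the second claim.
\end{proof}

\begin{proposition}\label{compare}
For $n\ge2$ and all integers $x\le y$, with $\phi$ and $D$ taken at $\theta=\sqrt n$,
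$$
\Cov^{(n)}(H_x,H_y)=V_{\sqrt n}(x,y)-\frac{\sin\phi_x\sin\phi_y}{\pi^2}+O(\varepsilon),\qquad\varepsilon=\frac{\log n}{\min(D_x,D_y)} .
$$
\end{proposition}

\begin{proof}
First let $\theta\ge1$ be arbitrary, and put $w_k=J_k^2$. By \eqref{kernel} and \eqref{dK}, $\partial_\theta K(i,j)^2=2\theta(w_{i+1}w_j-w_iw_{j+1})/(j-i)$. Summing and shifting the indices, we get
\begin{equation}\label{dV}
\frac{\partial_\theta V_\theta(x,y)}{2\theta}=\sum_{j\ge y}\frac{w_xw_j}{j-x+1}+\sum_{i<x}\frac{w_iw_y}{y-i+1}-2\sum_{i<x,\ j>y}\frac{w_iw_j}{(j-i)^2-1}.
\end{equation}
Split each sum dyadically according to the distance between the two indices. Use \eqref{max} for distances up to $\theta$, and $\sum w_k=1$ for larger ones. This gives the first of the estimates
\begin{equation}\label{derivs}
\partial_\theta V_\theta(x,y)=O\Big(\frac{\log2\theta}{\min(D_x,D_y)}\Big),\qquad\partial_\theta\E_\theta H_x=\frac2\pi\sin\phi_x+O\Big(\frac{\log2\theta}{D_x}\Big).
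\end{equation}
The second follows from \eqref{E}, because $\partial_\theta\E_\theta H_x=2\sum_{i\ge x}J_iJ_{i+1}=\frac1{\pi\theta}(\mu_{-1}-\mu_1)((x,\infty))$ and $(\bar\mu_{-1}-\bar\mu_1)((x,\infty))=2\theta\sin\phi_x$.

We may assume $n\ge4$. Write $\theta=\sqrt n+s$, and let $\phi_x,D_x$ without an argument refer to $s=0$. Let $|s|\le\sqrt n/2$. The Lipschitz property gives $D_x\le(1+2|s|)D_x(\theta)$. Also $|\sin^2\phi_x(\theta)-\sin^2\phi_x|\le4|s|/\sqrt n$. Distinguishing whether $\sin\phi_x\ge n^{-1/6}$ or not, we deduce that $|\sin\phi_x(\theta)-\sin\phi_x|\le C(1+|s|)/D_x$. Put
$$
F_x(\theta)=\E_\theta H_x-\E_{\sqrt n}H_x,\qquad l_x(\theta)=\frac{\sin\phi_x}{\pi\sqrt n}(\theta^2-n).
$$
Integration of \eqref{derivs} shows that
$$
|V_\theta-V_{\sqrt n}|+|F_x-l_x|+|F_y-l_y|\le C\varepsilon(1+|s|)^3 .
$$
For $\theta\geq0$ with $|s|>\sqrt n/2$ the same bound follows from Lemma \ref{type}, since then $\varepsilon|s|\ge c$. As $\varepsilon\le n^{-1/6}\log n$ is bounded, also $|F_xF_y-l_xl_y|\le C\varepsilon(1+|s|)^6$. All these functions are even and of type at most $8$. Apply the Depoissonization Lemma to the terms of the identity
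\begin{equation}\label{covid}
\Cov^{(n)}(H_x,H_y)=\cD_nV_\theta+\cD_n(F_xF_y)-\cD_nF_x\,\cD_nF_y .
\end{equation}
Since $\cD_n(\theta^2-n)=0$ and $\cD_n((\theta^2-n)^2)=-n$, the proposition follows.
\end{proof}

With $\sigma=\min(\sigma_x,\sigma_y)$ and $N=\sqrt n\sigma^3$ we have $\varepsilon=2\sigma\log(N\sigma^{-3})/N\le C\log(2N)/N$. Hence Propositions \ref{poissmain} and \ref{compare} give the formula in Theorem \ref{main}(b) and part (c). Part (a) follows by expanding $\Var^{(n)}(H_x-H_y)$ and using $y-x=4\sqrt n\sin\frac{\phi_x+\phi_y}2\sin\frac{\phi_x-\phi_y}2$.

\paragraph{Lower bound for the remainder.}
Let $x=y=0$. Formula \eqref{debye} below and \eqref{KL} give
$$
w_0=\frac{1+\sin4\theta}{2\pi\theta}+O(\theta^{-2}),\qquad\sum_{k=1}^uw_k=\frac u{2\pi\theta}+O\Big(\frac1\theta+\frac{u^3}{\theta^3}\Big),\quad u\le\theta .
$$
By summation by parts, for $i\ge1$,
$$
\sum_{j\ge1}\frac{w_j}{j+1}=\frac{\log\theta+O(1)}{2\pi\theta},\qquad\sum_{j\ge1}\frac{w_j}{(i+j)^2-1}=\frac1{2\pi\theta i}+O\Big(\frac1{\theta i^2}+\frac1{\theta^2}\Big).
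$$
Since $w_{-k}=w_k$, \eqref{dV} becomes $\partial_\theta V_\theta(0,0)=\frac{\log\theta}{\pi^2\theta}\sin4\theta+O(1/\theta)$. In other words, $g(\theta)=V_\theta(0,0)+\frac{\log\theta}{4\pi^2\theta}\cos4\theta$ has derivative $O(1/\theta)$. Moreover, $\partial_\theta\E_\theta H_0=2K(-1,0)=2\theta(J_0^2+J_1^2)=2/\pi+O(1/\theta)$. As before, it follows that
$$
\Big|V_\theta-g(\sqrt n)+\frac{\log n}{8\pi^2\sqrt n}\cos4\theta\Big|+|F_0-l_0|\le\frac{C(1+|s|)^3}{\sqrt n},\qquad\theta\ge0 .
$$
Dominated convergence in \eqref{cauchy} gives $\cD_n\cos4\theta=e^2\cos4\sqrt n+o(1)$. By \eqref{covid} and the Depoissonization Lemma,
$$
\Var^{(n)}H_0=g(\sqrt n)-\frac1{\pi^2}-\frac{e^2\log n}{8\pi^2\sqrt n}\big(\cos4\sqrt n+o(1)\big).
$$
When $\sqrt n$ runs through an interval of length $\pi/2$, both $g(\sqrt n)$ and the main term in (b) vary by $O(n^{-1/2})$, while the cosine makes a full oscillation. So the remainder in (b) is not $o(n^{-1/2}\log n)$, and Theorem \ref{main} is proved.

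\section{Proofs of the estimates of the Bessel kernel}\label{sec_est}

For $t=\nu+\frac12$ the relation $J_{-k}=(-1)^kJ_k$ gives $\alpha_{-t}=(-1)^{\nu+1}\beta_t$ and $\beta_{-t}=(-1)^\nu\alpha_t$. Also $\Psi_{-t}=\Psi_t+\pi t$ and $\tau_{-t}=1/\tau_t$. So Proposition \ref{point} is invariant under the reflection $t\mapsto-t$, and this reflection exchanges $\mu_1,\bar\mu_1$ with $\mu_{-1},\bar\mu_{-1}$.

\subsection{Proof of Proposition \ref{point}}

\paragraph{Away from the edge.}
Let $0\le\nu\le2\theta-4\theta^{1/3}$. We need Debye's formulas with a uniform remainder:
\begin{equation}\label{debye}
J_\nu(2\theta)=\frac{\cos\Psi_\nu+O(1/N_\nu)}{\sqrt{\pi\theta\sin\phi_\nu}},\quad J_\nu'(2\theta)=-\sqrt{\frac{\sin\phi_\nu}{\pi\theta}}\big(\sin\Psi_\nu+O(1/N_\nu)\big).
\end{equation}
We recall the classical Liouville--Green argument. For $z>\nu$ put $q=\sqrt{z^2-\nu^2}$, $\eta=\int_\nu^zq\,dz/z$ and $Y=\sqrt{\pi q/2}\,J_\nu(z)$. Bessel's equation becomes $Y_{\eta\eta}+(1+U)Y=0$ with $U=\frac54z^4q^{-6}-z^2q^{-4}$, and $\int_\eta^\infty|U|\,d\eta=O(z^2/q^3)$. As $z\to\infty$ with $\nu$ fixed, $Y=\cos(\eta-\pi/4)+o(1)$. By variation of constants and Gronwall's inequality, $Y$ and $Y_\eta$ differ from $\cos(\eta-\pi/4)$ and $-\sin(\eta-\pi/4)$ by $O(z^2/q^3)$, as long as $z^2/q^3\le1$. At $z=2\theta$ we have $z^2/q^3=1/(2N_\nu)$ and $\eta-\pi/4=\Psi_\nu$, which gives \eqref{debye}.

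Now $J_{\nu+1}=\cos\phi_\nu\,J_\nu-J_\nu'$ yields
$$
\tau_\nu^{1/2}\alpha_{\nu+1/2}=\cos(\Psi_\nu-\tfrac{\phi_\nu}2)+O(N_\nu^{-1}),\quad\tau_\nu^{-1/2}\beta_{\nu+1/2}=\sin(\Psi_\nu-\tfrac{\phi_\nu}2)+O(N_\nu^{-1}).
$$
It remains to note that $\Psi_{\nu+1/2}-\Psi_\nu+\phi_\nu/2$ and $\log(\tau_{\nu+1/2}/\tau_\nu)$ are $O(1/D_\nu)$, and $D_\nu\ge N_\nu$.

\paragraph{At the edge and beyond.}
Let $\nu\ge\max(0,2\theta-4\theta^{1/3})$. Here $N_\nu=O(1)$, so only the upper bounds are needed. We have
$$
J_\nu=\frac1{2\pi\ii}\int e^{2\theta(\sinh w-w)}e^{(2\theta-\nu)w}dw
$$
along the contour $w=\rho+\ii u$, $\rho=\theta^{-1/3}+c_0|u|$, $|u|\le\pi$. For a small constant $c_0>0$,
$$
\Re(\sinh w-w)\le(\sinh\rho-\rho)-\rho(1-\cos u)\le C/\theta-c|u|^3 .
$$
Also $|e^{(2\theta-\nu)w}|\le\omega_\nu e^{4\theta^{1/3}\rho}$. Hence $|J_\nu|\le C\theta^{-1/3}\omega_\nu$. The integral for $J_\nu-J_{\nu+1}$ has the additional factor $1-e^{-w}=O(\theta^{-1/3}+|u|)$, so $|J_\nu-J_{\nu+1}|\le C\theta^{-2/3}\omega_\nu$. These are the required bounds, because $\tau_\nu\asymp\theta^{-1/3}$.\qed

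\subsection{Proof of Proposition \ref{integ}}

The weights $\alpha_t\beta_t=\frac{\pi\theta}2(J_{t+1/2}^2-J_{t-1/2}^2)$ telescope. So $\mu_0$ has total mass zero, and \eqref{E} holds for $p=0$. By orthonormality of $\psi_0,\psi_1$ the measures $\mu_{\pm1}$ have mass $\pi\theta$, and so do $\bar\mu_{\pm1}=\theta(1\mp\cos\phi)\,d\phi$. By reflection it now suffices to prove \eqref{E} for $p=1$.

If $t$ is to the right of the core, both measures give $(t,\infty)$ mass $O(\omega_t)$. If $t$ is to the left of the core, both give $(-\infty,t]$ mass $O(\theta^{2/3}\omega_t)$. This proves \eqref{E} outside the core. Cut the core at the points where $\tau$ is an integer power of $2$. Each piece has length $O(D_t)$, where $t$ is any of its points. On any subinterval of a piece, $\mu_1-\bar\mu_1$ has mass $O(\tau_t/\sigma_t)$. Indeed,
$$
\beta_t^2=\tfrac12\tau_t-\tfrac12\tau_t\cos2\Psi_t+O(\tau_t/N_t).
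$$
The first term is monotone, so its sum and its integral differ by $O(\tau_t)$. The second is summed by parts using \eqref{KL}. The third contributes $O(\tau_tD_t/N_t)=O(\tau_t/\sigma_t)$.

For $t\ge0$ there are $O(\log2N_t)$ pieces to the right of $t$, and each contributes $O(1)$. On the negative half-line the bounds $\tau/\sigma\asymp\sigma^{-2}$ form a geometric progression. So for $t<0$ in the core, $|E_1(t)|\le C(\log\theta+\sigma_t^{-2})\le C(\log N_t+\sigma_t^{-2})$. This proves \eqref{E}.

For the other two bounds we may assume $t\ge0$. If $u\ge D_t/2$, then $[t-u,t+u]\subset[2\theta-5u,\infty)$. Using Proposition \ref{point} for $u\le\theta/5$ and the total masses otherwise, we find
$$
\mu_p^*([t-u,t+u])\le Cu(u/\theta)^{p/2}\le C\tau_t^pD_t(u/D_t)^{3/2},\qquad\sum_{|k-t|\le u}J_k^2\le C\sqrt{u/\theta}.
$$
The first bound gives \eqref{mass} by dyadic summation. The second gives \eqref{max} for $u\ge D_t/2$. For $u<D_t/2$ we have $\sigma_k\asymp\sigma_t$ in the sum, and the pointwise bound suffices.\qed

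\section{Higher cumulants}\label{sec_cum}

\subsection{Cumulants of the poissonized measure}

For a bounded $f:\Z\to\mathbb C$ the series $\bar X_f=\sum f(i)(c_i-K(i,i))$ converges absolutely, since $\sum|c_i-1_{i<0}|\le2|\lambda|$. It does not change when a constant is added to $f$. We identify $f$ with the multiplication operator and write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

Call $f$ \emph{admissible} if $|\Im f|\le1$ and $\|f\|_\infty\le C_0$, where $C_0$ is an arbitrary fixed number. Then $\Re e^f\ge c>0$, so $Ke^fK$ is invertible on the range of $K$. Let $T_f$ be its inverse, extended by zero on the range of $Q$. It has a symmetric matrix, and $\|T_f\|\le C$. Put
$$
M_f=T_fe^f-K=T_fe^fQ,\qquad\tilde M_f=M_f-KfQ .
$$
Both operators satisfy $M=KMQ$ and are unchanged by adding a constant to $f$. By \eqref{dK}, $K-1_{i<0}$ is of trace class. Since $M_f=T_f[K-1_{i<0},e^f]Q$, both operators are of trace class, and they are continuous in the trace norm under bounded pointwise convergence of $f$. Comparing the entries of $[K,e^f]$ and $[K,f]$, we see that
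\begin{equation}\label{HS}
\|M_f\|_2+\|\tilde M_f\|_2\le C\|QfK\|_2\le C\|f\|_{\ell^2}.
\end{equation}
The logarithmic derivative of $\E_\theta e^{\bar X_f}$ in a direction $g$ is $\tr(gM_f)$. For finitely supported functions this is Jacobi's formula for $\det(1+(e^f-1)K)$, and the general case follows by truncation. In particular $\E_\theta e^{\bar X_f}\ne0$. With the continuous branch of the logarithm, put
\begin{equation}\label{dR}
\cR(f)=\log\E_\theta e^{\bar X_f}-\tfrac12\E_\theta\bar X_f^2;\qquad\text{then}\quad d\cR_f(g)=\tr(g\tilde M_f),
\end{equation}
because $\E_\theta\bar X_f^2=\tr(fKfQ)$. The functional $\cR$ generates the cumulants of order at least three.

\begin{proposition}\label{poissfh}
Let $\theta\to\infty$ along a sequence, and let $x_1<\dots<x_m$ be integers with $x_k/\theta\to a_k\in(-2,2)$ and $x_{k+1}-x_k\to\infty$. Then $\cR(\sum_k\xi_k1_{[x_k,\infty)})\to\sum_k\cG(\xi_k)$, uniformly on bounded sets of complex $\xi_k$ with $\sum|\Im\xi_k|\le1/4$.
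\end{proposition}

The proof is a localization at the jumps, in the spirit of Basor's theorem for Toeplitz determinants \cite{Bas}. It uses a linearized loop equation (cf.\ \cite{J98}), which we derive from the resolvent of a Jacobi matrix (cf.\ \cite{BD}), and the conjugation method of Combes and Thomas \cite{CT}.

Fix $\epsilon>0$ with all $|a_k|<2-3\epsilon$. Below, $\theta$ is large, $x$ is an integer with $|x|\le(2-3\epsilon)\theta$, and constants may depend on $\epsilon$, $m$, $C_0$. Let $\sX$ be multiplication by the coordinate $i$, and $(S\psi)(i)=\psi(i+1)$. By the recurrence for Bessel functions,
\begin{equation}\label{jacobi}
S\psi_a=\psi_{a+1},\qquad\sX\psi_a=\theta(\psi_{a-1}+\psi_{a+1})-a\psi_a .
\end{equation}
Define $\jmath_f(i)=\tilde M_f(i-1,i)-\tilde M_f(i,i-1)$ and $\nabla f(i)=f(i)-f(i-1)$. The symmetry of $T_f$ gives
\begin{align}
\jmath_f(i)&=(e^{f(i)}-e^{f(i-1)})\,T_f(i-1,i)-\nabla f(i)\,K(i-1,i)\label{j1}\\
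&=O\big(|\nabla f(i)|^2+|\nabla f(i)|\,|M_f(i-1,i)|\big).\label{j2}
\end{align}
By \eqref{jacobi}, $\sum_i\jmath_f(i)=\tr((S^{-1}-S)\tilde M_f)=\langle\psi_1,\tilde M_f\psi_0\rangle$. Since $\tilde M_f\psi_0=T_f(e^f-1)\psi_0-Kf\psi_0$, we get
\begin{equation}\label{sumrule}
\Big|\sum_i\jmath_f(i)\Big|\le C\|f\psi_0\| .
\end{equation}

\begin{lemma}[loop equation]\label{loop}
Let $f$ be admissible, $z=x-\frac12\pm\ii r$ with $r>0$, and $R=(z-\sX)^{-1}$. Then $|\tr(R\tilde M_f)|\le C\theta r^{-2}$. For every $A\ge1$ there are $r_0\geq2$ and $C_A$ such that for $r_0\le r\le A\theta$
$$
\|QRK\|_2\le\frac{C_A}r,\qquad|\tr(R\tilde M_f)|\le C_A\Big|\sum_i\frac{\jmath_f(i)}{z-i}\Big|+C_Ar^{-3/2}\|\tilde M_f\|_2 .
$$
\end{lemma}

\begin{proof}
Write $M=\tilde M_f$. Let $\sX_+$ be the compression of $\sX$ to the range of $K$; by \eqref{jacobi} it is a self-adjoint Jacobi matrix. Put $v=\theta(z-\sX_+)^{-1}\psi_1=\sum_{a\ge1}v_a\psi_a$ and $v_0=1$. Then $(v_a)$ is the unique square summable solution of
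\begin{equation}\label{rec}
(z+a)v_a=\theta(v_{a-1}+v_{a+1}),\quad a\ge1,\qquad v_0=1 .
\end{equation}
For $a\ge1$ we have $(z-\sX)(z-\sX_+)^{-1}\psi_a=\psi_a-v_a\psi_0$. Applying $QR$ gives $QR\psi_a=v_aQR\psi_0$, which is also true for $a=0$. Hence $\|QRK\|_2\le\|v\|\,\|R\psi_0\|$ and
\begin{equation}\label{rank1}
\tr(RS^pM)=\sum_{a\ge1}v_{a+p}\langle\psi_a,MR\psi_0\rangle,\qquad p=-1,0,1 .
\end{equation}
As $\|v\|\le\theta/r$ and $\|R\|\le1/r$, the first assertion follows.

Let $r_0\le r\le A\theta$. By the spectral theorem, $\|v\|^2=\theta|\Im v_1|/r$ and $|\partial_zv_1|\le|v_1|/r$; in particular $v_1\neq0$. By uniqueness in \eqref{rec}, $v_2(z)/v_1(z)=v_1(z+1)=v_1(z)(1+O(1/r))$. So \eqref{rec} with $a=1$ reads
$$
v_1^{-1}+v_1(1+O(1/r))=(z+1)/\theta .
$$
It follows that $|v_1|^{\pm1}\le C_A$ and $(v_1^{-1}-v_1)^2=z^2/\theta^2-4+O_A(1/r)$. Thus $|v_1^{-1}-v_1|\ge c$ if $r_0$ is large. Moreover $\|v\|^2\le C_A\theta/r$, and $\|R\psi_0\|^2\le C/(\theta r)$ by \eqref{max}. This gives the bound for $QRK$.

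The sequence $d_a=v_{a+1}-v_1v_a$ satisfies $d_0=0$ and $(z+a)d_a-\theta(d_{a-1}+d_{a+1})=-v_{a+1}$ for $a\geq1$. Therefore $\|d\|\le\|v\|/r$. Since $v_{a-1}-v_{a+1}=(v_1^{-1}-v_1)v_a-v_1^{-1}d_{a-1}-d_a$, formula \eqref{rank1} yields
$$
\tr(R(S^{-1}-S)M)=(v_1^{-1}-v_1)\tr(RM)+O_A(r^{-2}\|M\|).
$$
The left side equals
$$
\sum_i\frac{\jmath_f(i)}{z-i}+\sum_i\frac{M(i,i-1)}{(z-i)(z-i+1)},
$$
and the last sum is $O(r^{-3/2}\|M\|_2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[locality]\label{local}
There is $\delta\in(0,1/8]$ with the following property. If $f,g$ are admissible, $1\le\rho\le\epsilon\theta$ and $|f(i)-g(i)|\le C_1\min(1,|i-x|/\rho)$ for all $i$, then $|\jmath_f(x)-\jmath_g(x)|\le CC_1\rho^{-\delta}$.
\end{lemma}

\begin{proof}
Let $\Omega(i)=\min(1+|i-x|,\epsilon\theta)^\delta$. We claim that $\|\Omega K\Omega^{-1}-K\|\le C\delta$ for $\delta\le1/8$. Consider the entry $(i,j)$, and let $u\le u'$ be the numbers $1+|i-x|$, $1+|j-x|$ in increasing order. The entry vanishes if $u\ge\epsilon\theta$ or $u=u'$.

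If $u'\le2\epsilon\theta$, then $|K(i,j)|\le C/|i-j|$ by Proposition \ref{point}, and the entry is at most
$$
C\,\frac{(u'/u)^\delta-1}{u'-u}\le C\delta\,u^{-1/4}(u')^{-3/4}.
$$
By Schur's test with the function $(1+|i-x|)^{-1/2}$, these entries form an operator of norm $O(\delta)$. Now let $u<\epsilon\theta$ and $u'>2\epsilon\theta$, where, say, $u'$ corresponds to $j$. By \eqref{kernel} the entry is at most $C\delta(\theta/u)^{1/4}\theta^{-1/2}(|J_j|+|J_{j+1}|)$. These entries have Hilbert--Schmidt norm $O(\delta)$. The claim is proved.

Thus conjugation by $\Omega$ changes $Ke^gK+Q$ by $O(\delta)$. The inverse of this operator is $T_g+Q$, so $\|\Omega T_g\Omega^{-1}\|\le C$ for a small fixed $\delta$. Now $T_f-T_g=T_f(e^g-e^f)T_g$, $|f-g|\le C_1\rho^{-\delta}\Omega$ and $\Omega(x)=1$. Hence the $x$-th column of $T_f-T_g$ has norm at most $CC_1\rho^{-\delta}$, and it remains to use \eqref{j1}.
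\end{proof}

\paragraph{Proof of Proposition \ref{poissfh}: reduction to neighborhoods of the jumps.}
In this step we only assume $\sum|\Im\xi_k|\le1/2$. Let $f=\sum\xi_k1_{[x_k,\infty)}$ and
$$
h_r(i)=\frac1\pi\arctan\frac r{i+1/2}=1_{i\ge0}-\frac12-\frac1\pi\arctan\frac{i+1/2}r,\qquad f_r=\sum_k\xi_kh_r(\cdot-x_k).
$$
As $r\to\infty$, $f_r$ converges pointwise to $f$ plus a constant, so $\cR(f_r)\to\cR(f)$. We have $\partial_rh_r(\cdot-x)=-\frac1{2\pi}(R_++R_-)$, where $R_\pm$ are the two resolvents of Lemma \ref{loop}. By \eqref{dR}, $\partial_r\cR(f_r)$ is therefore a linear combination of $2m$ traces $\tr(R\tilde M_{f_r})$. In particular,
\begin{equation}\label{large}
|\cR(f)-\cR(f_{A\theta})|\le C/A .
\end{equation}

Let $r_0^{2^m}\le r\le A\theta$, and allow the constants to depend on $A$. Integrating the bound for $QRK$ from $r_0$ to $r$ gives $\|Qf_rK\|_2\le C\log r$. The sum of $|\nabla f_r(i)|^2$ over $i\notin\{x_k\}$ is $O(1/r)$. By \eqref{HS} and \eqref{j2},
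\begin{equation}\label{smooth}
\|\tilde M_{f_r}\|_2\le C\log r,\qquad\sum_{i\notin\{x_k\}}|\jmath_{f_r}(i)|\le Cr^{-1/2}\log r .
\end{equation}
These two bounds hold for all $r\in[r_0,A\theta]$ and for any subfamily of the jumps.

It remains to control $\jmath_{f_r}$ at the jumps. Among the $m$ numbers $r^{1/2},r^{1/4},\dots,r^{1/2^m}$ choose $\rho$ such that none of the $m-1$ gaps $x_{k+1}-x_k$ lies in $(\sqrt\rho,\rho]$. The jumps then split into clusters of diameter at most $m\sqrt\rho$, at distance more than $\rho$ from each other. For a cluster $\mathcal C$ put $g=\sum_{k\in\mathcal C}\xi_kh_\rho(\cdot-x_k)$. By \eqref{max} and $\rho^2\le A\theta$, we have $\|g\psi_0\|^2\le C\rho/\theta\le C/\rho$. So \eqref{sumrule} and \eqref{smooth}, applied to $g$, give
$$
\sum_{k\in\mathcal C}\jmath_g(x_k)=O(\rho^{-1/2}\log\rho).
$$
For $k\in\mathcal C$ the function $f_r-g$ is bounded, and its increments within distance $\rho$ of $x_k$ are $O(1/\rho)$. Lemma \ref{local} applies to $f_r$ and the admissible function $g+(f_r-g)(x_k)$, and gives $\jmath_{f_r}(x_k)=\jmath_g(x_k)+O(\rho^{-\delta})$. Hence the sum of $\jmath_{f_r}$ over each cluster is $O(\rho^{-\delta})$. Each of its terms is bounded, and $1/(z-i)$ varies by $O(\sqrt\rho/r^2)$ on a cluster. Lemma \ref{loop} and \eqref{smooth} now give
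\begin{equation}\label{middle}
|\partial_r\cR(f_r)|\le C_A\,r^{-1-\delta/2^m},\qquad r_0^{2^m}\le r\le A\theta .
\end{equation}

Let $\hat h_\ell=h_\ell1_{|i+1/2|<\ell^4}$ and $\hat f_\ell=\sum\xi_k\hat h_\ell(\cdot-x_k)$. We have $\|h_\ell\|_{\ell^2}=O(\sqrt\ell)$ and $\|h_\ell-\hat h_\ell\|_{\ell^2}=O(1/\ell)$. So $\cR(f_\ell)-\cR(\hat f_\ell)=O(\ell^{-1/2})$ by \eqref{HS} and \eqref{dR}.

For fixed $\ell$, the value $\cR(\hat f_\ell)$ depends on a submatrix of $K$ of bounded size. Its block around $x_k$ tends to the sine kernel with $\phi=\arccos(a_k/2)$, by Propositions \ref{point} and \ref{integ}. The off-diagonal blocks tend to zero, because there $|K(i,j)|\le C/|i-j|$. Hence $\cR(\hat f_\ell)\to\sum_k\cG_\ell(\xi_k,a_k)$ uniformly in the $\xi_k$, where $\cG_\ell(\xi,a)$ is the functional \eqref{dR} of the sine process evaluated at $\xi\hat h_\ell$. (It is well defined because the sine kernel is also a projection.) Combine this with \eqref{large} and \eqref{middle}, and let $\theta$, then $\ell$, and then $A$ tend to infinity. We obtain
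\begin{equation}\label{additive}
\lim_{\ell\to\infty}\limsup_{\theta\to\infty}\sup_{\xi}\Big|\cR(f)-\sum_k\cG_\ell(\xi_k,a_k)\Big|=0,
\end{equation}
the supremum being over the given bounded set. Note that $\cG_\ell$ is even in $\xi$, since $\hat h_\ell(-1-i)=-\hat h_\ell(i)$ and the sine process is invariant under reflection.

\paragraph{Identification of the limit.}
We use the Fisher--Hartwig formula for a symbol with two jumps (see \cite{Ehr} and \cite[Theorem 1.1]{DIK}). Let $Y_L$ be the number of points of the sine process with parameter $\phi\in(0,\pi)$ on $L$ consecutive sites. Then $\E e^{\xi Y_L}$ is the Toeplitz determinant of order $L$ with symbol $\exp(\xi1_{[-\phi,\phi]})$, and as $L\to\infty$,
$$
\E e^{\xi Y_L}\sim e^{\xi L\phi/\pi}(2L\sin\phi)^{\xi^2/2\pi^2}\,G\Big(1+\frac{\ii\xi}{2\pi}\Big)^2G\Big(1-\frac{\ii\xi}{2\pi}\Big)^2
$$
locally uniformly in the strip $|\Im\xi|<\pi$. Take logarithms and subtract the Taylor polynomials of degree two. We see that for the sine process the functional \eqref{dR} at $\xi1_{[0,L)}$ tends to $2\cG(\xi)$.

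Now take $m=2$, $x_1=\lfloor a\theta\rfloor$, $x_2=x_1+L$ and $\xi_1=-\xi_2=\xi$ with $|\Im\xi|\le1/4$. If $L=L(\theta)$ tends to infinity slowly enough, the convergence of $K$ to the sine kernel gives $\cR(f)\to2\cG(\xi)$. By \eqref{additive} and evenness, $\cG_\ell(\xi,a)\to\cG(\xi)$ uniformly on bounded sets of such $\xi$, for every $a\in(-2,2)$. Substituting this in \eqref{additive} proves Proposition \ref{poissfh}.\qed

\subsection{Depoissonization and the central limit theorem}

We now prove Theorem \ref{fh}. Let $\kappa_j(\theta)$ and $\kappa_j^{(n)}$ be the cumulants of $X$ under $\Pl_\theta$ and $\Pl^{(n)}$, and put $b=\frac1\pi\sum_k\xi_k\sqrt{1-a_k^2/4}$. For every fixed real $s$,
\begin{equation}\label{shift}
\kappa_1(\sqrt n+s)-\kappa_1(\sqrt n)\to2bs,\qquad\kappa_j(\sqrt n+s)-\kappa_j(\sqrt n)\to0,\quad j\ge2 .
\end{equation}
For $j\le2$ this follows from \eqref{derivs}. For $j\ge3$, Proposition \ref{poissfh} and Cauchy's formula show that both cumulants tend to $\cG^{(j)}(0)\sum\xi_k^j$. By Lemma \ref{type} the differences in \eqref{shift} are $O_j(|s|)$, and the convergence is locally uniform in $s$.

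\paragraph{Cumulants.}
Define $F_j$ by the identity of formal power series
$$
\sum_{j\ge0}F_j(\theta)\frac{z^j}{j!}=\frac{\E_\theta e^{zX}}{\E_{\sqrt n}e^{zX}}=\exp\sum_{j\ge1}\big(\kappa_j(\theta)-\kappa_j(\sqrt n)\big)\frac{z^j}{j!}.
$$
Each $F_j$ is even and of exponential type at most $4j$. By the preceding remarks,
$$
\big|F_j(\theta)-\big(b(\theta^2-n)/\sqrt n\big)^j\big|\le o(1)\,(1+|\theta-\sqrt n|)^{2j+1}
$$
uniformly in $\theta\ge0$. Furthermore,
$$
\cD_n\exp\big(zb(\theta^2-n)/\sqrt n\big)=e^{-zb\sqrt n}(1+zb/\sqrt n)^n\to e^{-b^2z^2/2}.
$$
By the Depoissonization Lemma, $\E^{(n)}e^{zX}/\E_{\sqrt n}e^{zX}\to e^{-b^2z^2/2}$ coefficient by coefficient. Taking logarithms,
\begin{equation}\label{cum}
\kappa_2^{(n)}-\kappa_2(\sqrt n)\to-b^2,\qquad\kappa_j^{(n)}-\kappa_j(\sqrt n)\to0,\quad j\ne2 .
\end{equation}
This proves (a).

\paragraph{Exponential moments.}
Lemma \ref{type} does not cover $\E_\theta e^X$, so we argue differently. Put $A_l=\E^{(l)}e^X$, where the points $x_k$ still correspond to $n$. We first show that $A_l$ varies slowly, adapting the Cauchy--Schwarz argument of Vershik and Kerov \cite{VK} for the first row.

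Consider the pairs $\lambda\subset\Lambda$ with $|\lambda|=l$, $|\Lambda|=l+1$. By the branching rules, the weights
$$
\frac{\dim\lambda\,\dim\Lambda}{(l+1)!}=\Big(\frac{\Pl^{(l)}(\lambda)\,\Pl^{(l+1)}(\Lambda)}{l+1}\Big)^{1/2}
$$
define a coupling of $\Pl^{(l)}$ and $\Pl^{(l+1)}$. Adding a cell of content $x$ increases $H_x$ by one and changes no other $H_y$. Therefore
$$
A_{l+1}-A_l=\sum_k\frac{2\sinh(\xi_k/2)}{\sqrt{l+1}}\sum\Big(\Pl^{(l)}(\lambda)e^{X(\lambda)}\,\Pl^{(l+1)}(\Lambda)e^{X(\Lambda)}\Big)^{1/2},
$$
where the inner sum is over the pairs whose added cell has content $x_k$. In this sum $\lambda$ and $\Lambda$ determine each other. So $|A_{l+1}-A_l|\le C\sqrt{A_lA_{l+1}/(l+1)}$, whence $|\log A_l-\log A_{l'}|\le C|\sqrt l-\sqrt{l'}|$.

Define $U_n(\sqrt l-\sqrt n)=A_l/A_n$ and extend $\log U_n$ to a $C$-Lipschitz function on $\mathbb R$. Every subsequence of $U_n$ has a further subsequence converging locally uniformly to some $U$ with $U(0)=1$ and $|\log U(v)|\le C|v|$. If $l$ is Poisson with mean $\theta^2\to\infty$, then $\sqrt l-\theta$ converges in law to $\mathcal N/2$, with $\mathcal N$ standard normal, and has bounded exponential moments. Along the subsequence we therefore get
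$$
\E_{\sqrt n+s}e^X/A_n\to\E\,U(s+\mathcal N/2),\qquad s\in\mathbb R .
$$
On the other hand, $\E_{\sqrt n+s}e^X/\E_{\sqrt n}e^X\to e^{2bs}$ by Proposition \ref{poissfh} and \eqref{shift}. Hence $\E\,U(s+\mathcal N/2)=c\,e^{2bs}$, where $c=\lim\E_{\sqrt n}e^X/A_n$. This determines the two-sided Laplace transform of $U(v)e^{-2v^2}$, and so $U(v)=c\,e^{2bv-b^2/2}$. From $U(0)=1$ we find $c=e^{b^2/2}$, whatever the subsequence. Consequently,
$$
\log\E^{(n)}e^X=\kappa_1(\sqrt n)+\tfrac12\big(\kappa_2(\sqrt n)-b^2\big)+\sum_k\cG(\xi_k)+o(1).
$$
Together with \eqref{cum} this is (b), and Theorem \ref{fh} is proved.\qed

\medskip
In particular, in the whole regime of \eqref{old} the centered sum $\sum_{i=x}^{y-1}c_i$, divided by $\frac1\pi\sqrt{\log(y-x)}$, converges under $\Pl^{(n)}$ to the standard normal law with all moments. Indeed, its variance diverges while its higher cumulants stay bounded.

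\end{document}
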